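\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ones}{\mathbf{e}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{How Wasteful Is Signaling Many Talents?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
With one-dimensional types and isoelastic payoffs, separation dissipates a fixed fraction of surplus. We ask what happens when quality is \emph{broad}: it increases in many i.i.d.\ traits, none of which matters much alone. Signaling costs can be any nonincreasing functions of the traits with a given degree of homogeneity. As the number of traits grows, with the distribution of quality held fixed, the answer turns on the tails of talent. If both tails are thinner than any power law, as with lognormal traits, every separating equilibrium under every such technology dissipates the entire surplus in the limit. If one tail is a power law and the other is thin, we find the exact least waste, which is attained when quality is determined by the agent's most extreme trait. With thin tails and bounded rewards, neither pooling nor noise restores a net return to broad quality. If in addition stakes are private, atomless, and independent of traits, the market's estimate of quality converges to the prior mean in every equilibrium.
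\end{abstract}

\newpage

\section{Introduction}
\label{sec:intro}

People have many talents. A college or an employer wants to learn a quality that draws on dozens of them, and an applicant can display each through its own costly activity. What we know about the size of signaling's waste, however, comes mostly from the one-dimensional model of \citet{Spence73}. For that model, \citet{FK26} obtain a clean answer. If the reward for being perceived as type $\theta$ is proportional to $\theta^\beta$ and costs are proportional to $\theta^{-\sigma}$, then separation burns the fraction $\beta/(\beta+\sigma)$ of surplus, whatever the stakes and however hard the test. Given the rewards, the remedy they identify is a more discriminating instrument.

Can many talents supply such an instrument? One might hope so. A designer with many activities can weight them, demand several at once, offer a menu, randomize, or blur the results. Each agent can compete where she is strongest. On the other hand, averaging across talents makes agents alike, and agents who are alike compete away their rents. Neither argument settles the matter, because nothing obliges either quality or tests to take averages.

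This paper answers the question when the number of talents is large. In the model of Section~\ref{sec:model}, an agent has $K$ independent and identically distributed traits. We impose no functional form on the signaling technology. We ask only that some action is free, that better traits do not raise costs, and that scaling all traits by $t$ scales every cost by $t^{-\sigma}$. Quality can be any nondecreasing function of the traits. We hold its distribution fixed, with the lowest quality normalized to zero, and call it \emph{broad} if the expected effect of redrawing any one trait on the agent's percentile vanishes as $K$ grows.

Theorem~\ref{thm:main} in Section~\ref{sec:results} is our main result. It shows that the waste from signaling a broad quality is governed by the tails of the trait distribution. Suppose first that very high and very low traits are both rarer than under any power law, as with lognormal traits. Then, in any separating equilibria under any technologies,
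\[
W_K\to 1 .
\]
The whole surplus is burned. This happens even though agents differ substantially in every activity and $\sigma$ may be large.

A power-law tail is the only way out, and the theorem measures how much it can save. When one tail is a power law and the other is thin, it gives an exact formula for the least limiting waste over all broad qualities and all technologies. If the power law is in the upper tail, the minimum is attained when each agent is judged on her single best talent. For instance, if that tail has exponent $\alpha$ and quality has a Fr\'echet distribution with exponent $\zeta$, the least waste is
\[
\frac{\alpha/\zeta}{\alpha/\zeta+\sigma}.
\]
The one-dimensional formula thus returns as a lower bound, with a ratio of tail exponents in the role of $\beta$. When both tails are power laws we obtain a lower bound, but we do not determine the exact minimum.

Section~\ref{sec:all} drops separation and assumes bounded rewards. Theorem~\ref{thm:few} shows that thin tails are equivalent to the following property: whatever the pooling, mixing, or noise, the agent's payoff is approximately a function of a bounded number of traits, with a bound that does not depend on $K$. Hence, with thin tails, any premium paid for a broad quality is matched in the limit by extra signaling costs. Theorem~\ref{thm:stakes} adds private stakes with an atomless distribution, independent of the traits. With thin tails the premium itself then vanishes: in every equilibrium, the market's estimate of a broad quality converges to the prior mean.

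Section~\ref{sec:tournament} applies the results to tournaments. With thin tails, two candidates who are ranked on a broad criterion are enough to dissipate the whole prize in the limit.

\paragraph{Related Literature.} We take the waste ratio, and the question of what determines it, from \citet{FK26}. \citet{HMS09} earlier quantified dissipation in two-sided matching. Both papers have one-dimensional types. \citet{QR85} and \citet{Engers87} give conditions for separation with multidimensional types. Our starting point, Lemma~\ref{lem:handicap}, uses the familiar device of integrating the envelope condition along rays \citep{QR85,Armstrong96}. \citet{BBC23} show that multiplying the opportunities to signal can make waste vanish when agents have different ideal actions. We reach the opposite limit when all types share a free action and the private information itself has many dimensions. That private stakes garble a signal is a theme of \citet{FK19}; Theorem~\ref{thm:stakes} gives conditions under which the garbling of the market's estimate is complete for every technology.

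In multiproduct pricing, \citet{Armstrong99} and \citet{BB99} use the law of large numbers to construct tariffs that leave buyers almost no rent. Our results concern every mechanism, including those designed to preserve rents, and they assume no averaging.

Our tools come from the study of influences and sharp thresholds \citep{KKL88,Friedgut98}. \citet{KMS12} prove sharp-threshold results for Gaussian and related product measures, and note that the maximum coordinate makes their Gaussian bound tight up to a constant; see also \citet{BH14}. \citet{Austin16} shows that functions that are Lipschitz in the supremum norm are close to functions of few coordinates, on products of compact, connected, and locally connected spaces, and remarks that the Gaussian case is similar. For lognormal traits, these papers contain the essential probabilistic content of our thin-tail results. One of our lemmas adapts an induction of \citet{Bobkov97}, and its one-sided version is an inequality from reliability theory \citep{BEM66}. To our knowledge, the exact limiting bound under power-law tails (Proposition~\ref{prop:survival}) is new, as are the conclusions about signaling.

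\section{Model}
\label{sec:model}

An agent privately knows her type $\theta=(\theta_1,\dots,\theta_K)\in\Theta:=(0,\bar\theta)^K$, where $0<\bar\theta\le\infty$. The \emph{traits} $\theta_k$ are independent draws from a distribution $F$ on $(0,\bar\theta)$. The agent chooses an action $a$ from an arbitrary set $\mathcal A$ at cost $C(a,\theta)$, where $C:\mathcal A\times\R_{>0}^K\to[0,\infty]$. We call $(\mathcal A,C)$ a \emph{technology}. An observer sees a signal, whose distribution depends on the action but not otherwise on the type, and pays a nonnegative reward. The agent maximizes her expected reward minus her cost. The following assumption is in force throughout.

\begin{assumption}
\label{ass:basics}
The technology and the trait distribution satisfy:
\begin{enumerate}
\item \label{ass:C} Some action has zero cost for all types. For each $a$, the cost $C(a,\theta)$ is nonincreasing in every trait, and $C(a,t\theta)=t^{-\sigma}C(a,\theta)$ for all $t>0$, where $\sigma>0$.
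\item \label{ass:F} $F$ is continuous and strictly increasing on $(0,\bar\theta)$. There are \emph{tail exponents} $\alpha,z\in(0,\infty]$ such that, for every $t\in(0,1)$ and with $t^\infty:=0$,
\[
\lim_{y\uparrow\bar\theta}\frac{1-F(y/t)}{1-F(y)}=t^{\alpha}
\qquad\text{and}\qquad
\lim_{y\downarrow0}\frac{F(ty)}{F(y)}=t^{z}.
\]
\end{enumerate}
\end{assumption}

When $K=1$, part~\ref{ass:C} gives the isoelastic cost $D(a)\theta^{-\sigma}$. For general $K$, the leading example is \emph{additive costs}, $\sum_k a_k\theta_k^{-\sigma}$ with $a\in\R^K_{\ge0}$, in which each trait has its own activity. But tasks can also draw on many traits at once, as complements or as substitutes. Part~\ref{ass:C} is preserved when tasks are bundled, assigned by lottery, or offered as alternatives.

We call a tail \emph{thin} if its exponent is infinite, and a \emph{power law} otherwise. The lognormal distribution has two thin tails. The Fr\'echet distribution $F(y)=\exp(-y^{-\alpha})$ has a power-law upper tail and a thin lower tail. The distribution $F(y)=y^z$ on $(0,1)$, which includes the uniform, has a thin upper tail and a power-law lower tail. We hold $F$ and $\sigma$ fixed as $K$ varies, while the technology can change freely with $K$.

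\paragraph{Equilibrium.} In any equilibrium, the observer's behavior determines an expected reward $R(a)\ge0$ for each action. We call $R$ the \emph{reward schedule}. The only property of equilibrium behind our bounds on payoffs is that every type chooses optimal actions, possibly at random. Her payoff, or \emph{rent}, is therefore
\begin{equation}
\label{e:U}
U(\theta)=\sup_{a\in\mathcal A}\,[R(a)-C(a,\theta)].
\end{equation}
Write $Q(\theta)$ for her expected reward, so that her expected cost is $Q(\theta)-U(\theta)$.

The agent's \emph{quality} $V(\theta)$ is the reward she would get under complete information. The function $V:\Theta\to\R_{\ge0}$ is measurable and nondecreasing in every trait. An equilibrium is \emph{separating} if $Q(\theta)=V(\theta)$ for all $\theta$. This covers equilibria that reveal the whole type, as well as those that reveal only quality.

\paragraph{The Waste Ratio.} To compare different numbers of traits, we hold fixed the cumulative distribution $G$ of quality. We assume that $G$ is continuous, has a finite mean $\mu$, and has as its support an interval whose lower endpoint is zero. The last condition parallels the normalization in \citet{FK26} that the lowest type's benefit is zero. We study the surplus-weighted average of their type-by-type waste ratio.

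\begin{definition}
The \emph{waste ratio} of a separating equilibrium is
\[
W:=\frac{\E[V(\theta)-U(\theta)]}{\E[V(\theta)]}=1-\frac{\E[U(\theta)]}{\mu}.
\]
\end{definition}

\paragraph{Broad Qualities.} Let $\theta^{(k)}$ be obtained from $\theta$ by redrawing trait $k$ independently. The \emph{influence} of trait $k$ on a function $\varphi$ is $I_k(\varphi):=\E|\varphi(\theta)-\varphi(\theta^{(k)})|$.

\begin{definition}
\label{def:broad}
For each $K$, let $V_K$ be a quality on $K$ traits with distribution $G$, and let $\rho_K:=G\circ V_K$ be the agent's percentile. The sequence $(V_K)$ is \emph{broad} if $\max_k I_k(\rho_K)\to0$ as $K\to\infty$.
\end{definition}

Breadth depends only on how agents are ranked. It requires neither symmetry across traits nor smoothness. Two examples will be important. The \emph{highest-trait} and \emph{lowest-trait} qualities are
\[
V_K^{\hi}(\theta):=G^{-1}\Bigl(F\bigl(\max_k\theta_k\bigr)^K\Bigr),
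\qquad
V_K^{\lo}(\theta):=G^{-1}\Bigl(1-\bigl(1-F\bigl(\min_k\theta_k\bigr)\bigr)^K\Bigr).
\]
Both are broad, since redrawing a given trait changes them with probability at most $2/K$.

We will use two elementary facts. For a set $S$ of traits, write $\theta_S:=(\theta_k)_{k\in S}$. Redrawing the traits in $S$ one at a time and applying Jensen's inequality gives
\begin{equation}
\label{e:fact1}
\E\bigl|\E[\varphi\mid\theta_S]-\E[\varphi]\bigr|\le\sum_{k\in S}I_k(\varphi).
\end{equation}
Also, a percentile can cross a level $r$ only if it starts within $\gamma$ of $r$ or moves by more than $\gamma$. Since $\rho_K$ is uniformly distributed, for every $\gamma>0$ we have
\begin{equation}
\label{e:fact2}
I_k\bigl(\ind\{\rho_K>r\}\bigr)\le2\gamma+I_k(\rho_K)/\gamma .
\end{equation}
So for a broad quality, the largest influence on any such indicator vanishes too.

\section{The Waste from Breadth}
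\label{sec:results}

\subsection{Rents and Handicaps}

Call $t\theta$, for $t\in(0,1)$, a \emph{handicapped} version of type $\theta$. A separating agent keeps as rent the average quality of her handicapped versions.

\begin{lemma}
\label{lem:handicap}
In any separating equilibrium under any technology,
\begin{equation}
\label{e:handicap}
U(\theta)=\int_0^1V(t\theta)\,d(t^\sigma).
\end{equation}
Moreover, every quality $V$ admits a technology with a separating equilibrium.
\end{lemma}

\begin{proof}
Fix $\theta$, and for $w\in(0,1]$ let
\[
\phi(w):=w\,U(w^{1/\sigma}\theta)=\sup_a\,[wR(a)-C(a,\theta)],
\]
where the equality uses homogeneity. The function $\phi$ is convex. The reward of any action that is optimal for type $w^{1/\sigma}\theta$ is a subgradient at $w$, and hence so is that type's expected reward, $V(w^{1/\sigma}\theta)$. Since $0\le\phi(w)\le wV(\theta)$, we have $\phi(w)\to0$ as $w\to0$. Integrating the subgradient over $(0,1]$ gives \eqref{e:handicap}. Appendix~\ref{app:existence} constructs the technology.
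\end{proof}

Given $\sigma$, the technology thus determines whether separation is possible, but not what it costs. If $V$ is homogeneous of degree $\beta$, then \eqref{e:handicap} gives $W=\beta/(\beta+\sigma)$ in any dimension. The next example shows why this does not make the dimension irrelevant.

\begin{example}
\label{eg:rounded}
Let each $\ln\theta_k$ be standard normal and let $V_K(\theta)=(\theta_1\cdots\theta_K)^{b/\sqrt K}$ with $b>0$. Then $\ln V_K$ is normal with variance $b^2$ for every $K$, and the sequence is broad. As $V_K$ is homogeneous of degree $b\sqrt K$,
\[
W_K=\frac{b\sqrt K}{b\sqrt K+\sigma}.
\]
With $b=\sigma$, waste is $50\%$ with one trait, $75\%$ with nine, and $91\%$ with one hundred.\footnote{Additive costs suffice for separation here. As a function of the unit costs $c_k=\theta_k^{-\sigma}$, the rent $U=(1-W_K)V_K$ is convex and decreasing, and $U-c\cdot\nabla U=V_K$. By convexity, it is incentive compatible to assign type $c$ the action $-\nabla U(c)$ and the reward $V_K$.}
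\end{example}

The example relies on averaging: a small handicap in every trait adds up to a large loss of rank. Our question is whether some other broad quality does better.

\subsection{The Least Waste}

For $t\in(0,1)$ and $p\in[0,1)$, define
\[
\psi^{\hi}_t(p):=1-(1-p)^{t^{\alpha}},\qquad
\psi^{\lo}_t(p):=p^{1/t^{z}},\qquad
\psi_t(p):=\max\{\psi^{\hi}_t(p),\psi^{\lo}_t(p)\}.
\]
The first function is zero if $\alpha=\infty$, and the second is zero if $z=\infty$. Let
\begin{equation}
\label{e:Wlow}
\underline W:=1-\frac1\mu\int_0^1\!\!\int_0^\infty\psi_t\bigl(1-G(v)\bigr)\,dv\,d(t^\sigma),
\end{equation}
and define $W^{\hi}$ and $W^{\lo}$ by the same formula with $\psi_t^{\hi}$ and $\psi_t^{\lo}$ in place of $\psi_t$.

\begin{theorem}
\label{thm:main}
Take any broad sequence of qualities with distribution $G$, any technologies, and any separating equilibria. Let $W_K$ be the resulting waste ratios.
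\begin{enumerate}
\item \label{main:thin} If both tails are thin, then $W_K\to1$.
\item \label{main:bound} For any tail exponents, $\liminf_K W_K\ge\underline W$.
\item \label{main:tight} For the highest-trait quality, $W_K\to W^{\hi}$, which is below one if $\alpha<\infty$. For the lowest-trait quality, $W_K\to W^{\lo}$, which is below one if $z<\infty$.
\end{enumerate}
Thus every broad quality is fully dissipated in the limit if and only if both tails are thin, and the bound $\underline W$ is attained whenever at least one tail is thin.
\end{theorem}

The first part says that the limit in Example~\ref{eg:rounded} does not depend on its functional form. With thin tails, the remedy of finding a more discriminating instrument is unavailable within our class of technologies. This also affects whether separation is worth its cost. In the labor market of \citet[Section~4]{FK26}, where information improves investment, separation beats pooling if productivity is dispersed enough. Suppose instead that productivity has any fixed distribution of the kind we allow and is a broad function of thin-tailed traits. Then the net value of separation tends to zero, while the value of pooling is a positive constant.

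The other two parts say that the least waste depends on $F$ only through its tail exponents, at least when one tail is thin. The reason for the role of tails is that the ratio of two agents' highest traits converges to one under a thin upper tail, but remains dispersed under a power law. Agents then stay different in one respect, and that difference earns a rent. The theorem's content is that no other broad ranking does better. It rests on the following inequality. Call a set \emph{increasing} if its indicator function is nondecreasing in every coordinate.

\begin{proposition}
\label{prop:survival}
Let $A_K\subseteq(0,\bar\theta)^K$ be increasing Borel sets with $\Prob(\theta\in A_K)=p<1$ and $\max_kI_k(\ind_{A_K})\to0$. Then, for every $t\in(0,1)$,
\[
\limsup_{K\to\infty}\ \Prob(t\theta\in A_K)\le\psi_t(p).
\]
\end{proposition}

In words: among broad standards that a fraction $p$ of agents meet, the one that handicapped agents are most likely to meet is, in the limit, a cutoff on either the highest trait or the lowest.

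The proof, in Appendix~\ref{app:survival}, sorts each trait into finitely many \emph{grades}: a top grade, a bottom grade, and middle grades that are narrower than the handicap. Conditional on a grade, a version of the inequality holds for a single trait. It is trivial in the middle grades and follows from the tail exponents in the other two. An induction extends it to any number of traits, conditional on all their grades. The difficulty is to remove the conditioning, because the bound is convex in $p$ and Jensen's inequality points the wrong way. Here we show that a smoothed chance of surviving the handicap depends, approximately, on the grades of only a bounded number of traits. By breadth, those grades say almost nothing about who meets the standard.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking expectations in \eqref{e:handicap} gives
\begin{equation}
\label{e:layers}
1-W_K=\frac1\mu\int_0^1\!\!\int_0^\infty\Prob\bigl(V_K(t\theta)>v\bigr)\,dv\,d(t^\sigma).
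\end{equation}
The integrand is at most $1-G(v)$, which is integrable, and only those $v$ with $p:=1-G(v)\in(0,1)$ contribute. For such $v$, the set $\{V_K>v\}$ is increasing and has probability $p$, and its largest influence vanishes by \eqref{e:fact2}. Proposition~\ref{prop:survival} and the reverse Fatou lemma give part~\ref{main:bound}. If both tails are thin, then $\psi_t\equiv0$ and $\underline W=1$, which gives part~\ref{main:thin}.

For part~\ref{main:tight}, define $y_K$ by $F(y_K)^K=1-p$. Then $y_K\uparrow\bar\theta$ and $K(1-F(y_K))\to-\ln(1-p)$. Assumption~\ref{ass:basics} implies $K(1-F(y_K/t))\to-t^\alpha\ln(1-p)$, so
\[
\Prob\bigl(V_K^{\hi}(t\theta)>v\bigr)=1-F(y_K/t)^K\to\psi_t^{\hi}(p).
\]
If instead $y_K$ solves $(1-F(y_K))^K=p$, then $y_K\downarrow0$, $KF(y_K)\to-\ln p$, and $F(y_K/t)/F(y_K)\to1/t^z$. So
\[
\Prob\bigl(V_K^{\lo}(t\theta)>v\bigr)=\bigl(1-F(y_K/t)\bigr)^K\to\psi_t^{\lo}(p).
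\]
Each limit is positive when the corresponding exponent is finite. Dominated convergence in \eqref{e:layers} completes part~\ref{main:tight}. Finally, $\underline W=W^{\hi}$ if $z=\infty$, and $\underline W=W^{\lo}$ if $\alpha=\infty$.
\end{proof}

\begin{example}
\label{eg:frechet}
Let $\alpha<\infty$ and $z=\infty$, and let $G(v)=\exp(-v^{-\zeta})$ with $\zeta>1$. For $\lambda>0$, the distribution $G^\lambda$ is $G$ rescaled by $\lambda^{1/\zeta}$. The inner integral in \eqref{e:Wlow} is therefore $t^{\alpha/\zeta}\mu$, and
\[
\underline W=\frac{\alpha/\zeta}{\alpha/\zeta+\sigma}.
\]
The least waste rises as rewards become more unequal (lower $\zeta$) and as exceptional talent becomes rarer (higher $\alpha$). It tends to one as $\alpha\to\infty$.
\end{example}

When both tails are power laws, we do not claim that $\underline W$ is attained. Since $\psi_t\le\psi_t^{\hi}+\psi_t^{\lo}$, however, the better of the two extreme-trait qualities preserves at least half as much rent in the limit as any broad quality.

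\section{Can Pooling or Noise Help?}
\label{sec:all}

Waste can always be avoided by ignoring the signal. The useful question is whether some partially informative arrangement leaves better agents better off, net of their costs. In this section we allow any reward schedule with values in $[0,1]$. The results therefore cover pooling and mixed equilibria, noisy tests, coarse grades, and observers who commit to a rule.

\subsection{Few Traits Earn Rents}

\begin{theorem}
\label{thm:few}
The following are equivalent.
\begin{enumerate}
\item \label{few:thin} Both tails of $F$ are thin.
\item \label{few:junta} For every $\eps>0$ there is a number $J$, depending only on $F$, $\sigma$, and $\eps$, with the following property. For every $K$, every technology, and every reward schedule with values in $[0,1]$, some set $S$ of at most $J$ traits satisfies
\[
\E\bigl|U(\theta)-\E[U(\theta)\mid\theta_S]\bigr|\le\eps .
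\]
\item \label{few:noreturn} For every broad sequence of qualities (with any $G$), all technologies, all reward schedules with values in $[0,1]$, and all $0\le r<r'\le1$, the rents $U_K$ satisfy
\[
\E\bigl[U_K\mid r<\rho_K\le r'\bigr]-\E[U_K]\to0 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:all}. Statement~\ref{few:junta} is a capacity limit on costly signaling. The market may value a million traits, and an equilibrium may reveal all of them, but only a bounded number have an appreciable effect on the agent's net payoff. The designer can choose which ones. The limit arises because incentive compatibility caps the total sensitivity of rent to the traits: raising all log traits by $d$ raises the rent by at most $\sigma d$. With thin tails, sensitivity that is spread over many traits produces almost no variation in rent.

Statement~\ref{few:noreturn} is the consequence for broad qualities. Agents in the top decile of quality may receive far higher rewards than those in the bottom decile. In the limit, they also incur exactly that much more in signaling costs.

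\subsection{Private Stakes}

So far, a broad quality can at least be revealed, if only at the price of the whole surplus. That possibility depends on all agents valuing the reward equally. Suppose now that the agent's payoff is $sR(a)-C(a,\theta)$, where her \emph{stakes} $s>0$ are private and independent of $\theta$. The distribution of $s$ is atomless and does not vary with $K$, but it can be arbitrarily concentrated. Let $Q(s,\theta)$ be the agent's expected reward under a measurable optimal strategy.

\begin{theorem}
\label{thm:stakes}
Suppose both tails are thin and stakes are private as just described.
\begin{enumerate}
\item \label{stakes:junta} For every $\eps>0$ there is a number $J$ with the following property. For every $K$, every technology, and every reward schedule with values in $[0,1]$, there are a set $S$ of at most $J$ traits and a $[0,1]$-valued function $\tilde Q$ such that $\E|Q(s,\theta)-\tilde Q(s,\theta_S)|\le\eps$.
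\item \label{stakes:noinfo} Let $(V_K)$ be broad with values in $[0,1]$, and let the observer pay his posterior expectation of quality, $\hat V_K$. Then $\Var(\hat V_K)\to0$ along any sequence of technologies and equilibria.
\end{enumerate}
\end{theorem}

The intuition is that the expected reward is the derivative of the agent's payoff with respect to her stakes. By Theorem~\ref{thm:few}, the payoff depends on few traits at each level of stakes. Because it is convex in the stakes, its derivative inherits that property at most levels. Appendix~\ref{app:all} has the proof.

Private stakes can also be read as a general ability that makes talents correlated. If costs are $C(a,g\theta)$ for a private common factor $g$, the agent chooses as if her stakes were $s=g^\sigma$. Part~\ref{stakes:junta} then says that, with thin tails, any battery of tests ends up rewarding the general factor and a bounded number of specific talents.

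\section{Application: Holistic Tournaments}
\label{sec:tournament}

Let $N$ agents with independent types compete for $m$ prizes of value one, where $1\le m<N$. A \emph{criterion} assigns each type a percentile $\rho_K(\theta)$, which is nondecreasing in every trait and uniformly distributed. The prizes go to the $m$ agents with the highest inferred percentiles. In a symmetric separating equilibrium, an agent's benefit $V_K(\theta)$ is the probability that fewer than $m$ rivals outrank her. That probability is a continuous and strictly increasing function of her percentile, running from zero to one, and the function does not depend on $K$. So $(V_K)$ is broad exactly when the criteria are broad, in the sense that $\max_kI_k(\rho_K)\to0$.

\begin{proposition}
\label{prop:tournament}
Fix $N$ and $m$, and consider symmetric separating equilibria as $K\to\infty$.
\begin{enumerate}
\item If both tails are thin, then under any broad criteria and any technologies, expected total signaling costs converge to $m$, the full value of the prizes.
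\item If $\alpha<\infty$, $z=\infty$, and $m=1$, then the least limiting waste ratio over broad criteria is
\[
1-\int_0^1\frac{Nt^\alpha}{N-1+t^\alpha}\,d(t^\sigma).
\]
It is attained by ranking agents on their highest trait. It is increasing in $N$ and converges to $\alpha/(\alpha+\sigma)$ as $N\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\mu=m/N$, expected total costs are $mW_K$. The first part follows from Theorem~\ref{thm:main}. For the second, $V_K=\rho_K^{N-1}$, so $G(v)=v^{1/(N-1)}$ on $[0,1]$ and
\[
\frac1\mu\int_0^1\bigl(1-G(v)^{t^\alpha}\bigr)\,dv=\frac{Nt^\alpha}{N-1+t^\alpha}.
\]
Theorem~\ref{thm:main} gives the formula and its attainment. The last expression decreases to $t^\alpha$ as $N$ grows, and $\int_0^1t^\alpha\,d(t^\sigma)=\sigma/(\alpha+\sigma)$.
\end{proof}

\citet{FK26} obtain full dissipation, with bounded types, by letting the number of competitors grow. The first part obtains it with as few as two competitors, by letting the number of thin-tailed traits grow.

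The second part bears on whether an institution should favor well-rounded or specialized applicants. Suppose it wants every talent to count, in the sense that none is singled out in advance. If exceptional talent follows a power law and the lower tail is thin, then in the limit no such criterion burns less than judging each applicant at her best. That criterion needs only additive costs. The institution ranks applicants by total output $\sum_ka_k$, each applicant puts all her effort into her best activity, and the contest becomes one-dimensional with type $\max_k\theta_k$. The comparison concerns waste alone, since different criteria also select different winners.

\section{Conclusion}
\label{sec:conclusion}

When quality draws on many independent talents, the least waste from signaling it is governed by the tails of talent. With thin tails, separation dissipates the whole surplus in the limit, and no bounded reward schedule leaves a net return to broad quality. With one power-law tail and one thin tail, the least waste is given by \eqref{e:Wlow} and is attained by ranking agents on their most extreme trait.

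These results add a consideration to the debate over admissions. In the one-dimensional model, changing a test's difficulty leaves waste unchanged. Changing its breadth need not. With thin-tailed talents, a narrow test leaves rents to those who happen to be good at it, while a sufficiently broad assessment leaves almost none. A broad assessment may measure something more valuable, but applicants then spend nearly the whole reward on being measured.

The analysis has several limitations. First, it is asymptotic. Example~\ref{eg:rounded} shows that a handful of traits can matter a great deal, but our general arguments give no useful rate, and the bound $J$ they produce is very large. Second, traits are independent, apart from the common factor in Section~\ref{sec:all}. Third, signals depend on the type only through the agent's action, so we exclude evidence that reveals talent at no cost. Finally, the exact least waste when both tails are power laws remains open.

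\appendix

\section{Existence of Separating Equilibria}
\label{app:existence}

We complete the proof of Lemma~\ref{lem:handicap}. Extend $V$ to $\R_{>0}^K$ by setting $V=\infty$ outside $\Theta$; it remains nondecreasing. For $v\ge0$, let
\[
T_v(\theta):=\inf\{t>0:V(t\theta)>v\},
\]
with $\inf\emptyset=\infty$. This function is nondecreasing in $v$, nonincreasing in each trait, and homogeneous of degree $-1$ in $\theta$. Let $\mathcal A:=\{0\}\cup V(\Theta)$ and $C(a,\theta):=\int_0^aT_v(\theta)^\sigma\,dv$. This technology satisfies Assumption~\ref{ass:basics}.

Let the action be observed and let $R(a)=a$. Type $\theta$'s payoff from action $a$ is $\int_0^a(1-T_v(\theta)^\sigma)\,dv$. Since $T_v(\theta)\le1$ for $v<V(\theta)$ and $T_v(\theta)\ge1$ for $v\ge V(\theta)$, the action $a=V(\theta)$ is optimal. That action reveals the agent's quality and is rewarded accordingly. The only action that may be off path is $a=0$, which receives the lowest reward, $\inf V=0$. \qed

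\section{Proof of Proposition~\ref{prop:survival}}
\label{app:survival}

We work with log traits $X_k:=\ln\theta_k$. Their distribution function $H(x):=F(e^x)$ is continuous, and it is strictly increasing on $(-\infty,\bar x)$, where $\bar x:=\ln\bar\theta$. By Assumption~\ref{ass:basics}, for every $\tau>0$,
\begin{equation}
\label{e:tails}
\lim_{x\uparrow\bar x}\frac{1-H(x+\tau)}{1-H(x)}=e^{-\alpha\tau},
\qquad
\lim_{x\to-\infty}\frac{H(x-\tau)}{H(x)}=e^{-z\tau}.
\end{equation}
Write $\ones:=(1,\dots,1)$. For $\lambda,\kappa\in(0,1)$, let
\[
\Psi(p):=\max\bigl\{1-(1-p)^\lambda,\ p^{1/\kappa}\bigr\},\qquad p\in[0,1].
\]
This function is continuous, strictly increasing, and convex, with $\Psi(0)=0$ and $\Psi(1)=1$.

\subsection{From One Trait to Many}

The first lemma shows that a comparison through $\Psi$ passes from single coordinates to products. The method, an induction that reduces to conjunctions and disjunctions of two events, follows \citet{Bobkov97}. With only one of the two terms in $\Psi$, the inequality goes back to \citet{BEM66}.

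\begin{lemma}
\label{lem:tensor}
Let $Y$ and $Y'$ be random vectors in $\R^K$, each with independent coordinates. Suppose $\Prob(Y'_k\in B)\le\Psi(\Prob(Y_k\in B))$ for every $k$ and every increasing set $B\subseteq\R$. Then $\Prob(Y'\in A)\le\Psi(\Prob(Y\in A))$ for every increasing Borel set $A\subseteq\R^K$.
\end{lemma}

\begin{proof}
\textsc{Step 1.} We show that for all $q,b\in[0,1]$,
\begin{equation}
\label{e:andor}
\Psi(q)\Psi(b)\le\Psi(qb)
\quad\text{and}\quad
1-(1-\Psi(q))(1-\Psi(b))\le\Psi\bigl(1-(1-q)(1-b)\bigr).
\end{equation}
Let $\chi_c(p):=1-(1-p)^c$. For $c\in(0,1)$, the power series of $\chi_c$ has nonnegative coefficients, so $y\mapsto\ln\chi_c(e^y)$ is convex and increasing on $(-\infty,0]$. Its inverse, $y\mapsto\ln\chi_{1/c}(e^y)$, is therefore concave. Hence
\[
\ln\Psi(e^y)=\max\{\ln\chi_\lambda(e^y),\,y/\kappa\}
\]
is convex, while
\[
\ln\bigl(1-\Psi(1-e^y)\bigr)=\min\{\lambda y,\,\ln\chi_{1/\kappa}(e^y)\}
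\]
is concave. Both vanish at $y=0$. So on $(-\infty,0]$ the first is superadditive and the second is subadditive. This gives \eqref{e:andor}, with the boundary cases following by continuity.

\medskip\noindent
\textsc{Step 2.} We show that for every nonincreasing $h:[0,1]\to[0,1]$,
\begin{equation}
\label{e:twodim}
\int_0^1\Psi(h(q))\,d\Psi(q)\le\Psi(p),\qquad\text{where }p:=\int_0^1h(q)\,dq .
\end{equation}
Approximating $h$ from above and using the continuity of $\Psi$, we may assume that $h$ takes values $1\ge h_1\ge\dots\ge h_n\ge0$ on consecutive intervals of length $1/n$. Such vectors form a simplex whose vertices are the indicators of initial intervals. The left side of \eqref{e:twodim} is convex in the vector. Its maximum on the slice of the simplex with mean $p$ is therefore attained at an extreme point of the slice, and any such point lies on an edge of the simplex. So we may assume that $h$ equals $1$ on $[0,q_1)$, some $b$ on $[q_1,q_2)$, and $0$ thereafter. Then $p=(1-b)q_1+bq_2$, and the left side of \eqref{e:twodim} is
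\[
(1-\Psi(b))\Psi(q_1)+\Psi(b)\Psi(q_2).
\]
Hold $b$ and $p$ fixed. This expression is convex in $(q_1,q_2)$, which ranges over a segment in the triangle $0\le q_1\le q_2\le1$. It suffices to check the endpoints, which lie on the triangle's boundary. If $q_1=q_2$, the expression equals $\Psi(p)$. If $q_1=0$, it is at most $\Psi(p)$ by the first inequality in \eqref{e:andor}. If $q_2=1$, it is at most $\Psi(p)$ by the second.

\medskip\noindent
\textsc{Step 3.} We induct on $K$. The case $K=1$ is the hypothesis. For $K>1$, let
\[
g(y):=\Prob\bigl((Y_1,\dots,Y_{K-1},y)\in A\bigr)\quad\text{and}\quad h(q):=\Prob\bigl(g(Y_K)>q\bigr).
\]
The function $g$ is nondecreasing, and $\int_0^1h(q)\,dq=\Prob(Y\in A)$. Apply the induction hypothesis to the sections of $A$, then the lemma's hypothesis to the sets $\{g>q\}$, and then \eqref{e:twodim}:
\begin{align*}
\Prob(Y'\in A)\le\E\bigl[\Psi(g(Y'_K))\bigr]&=\int_0^1\Prob\bigl(g(Y'_K)>q\bigr)\,d\Psi(q)\\
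&\le\int_0^1\Psi(h(q))\,d\Psi(q)\le\Psi\bigl(\Prob(Y\in A)\bigr).\qedhere
\end{align*}
\end{proof}

A \emph{grading} is a partition of $(-\infty,\bar x)$ into finitely many intervals of positive probability. Given a grading, let $\Pi_k$ be the interval that contains $X_k$, and let $\Pi:=(\Pi_1,\dots,\Pi_K)$.

\begin{lemma}
\label{lem:grades}
Let $\tau>0$, $\lambda\in(e^{-\alpha\tau},1)$, and $\kappa\in(e^{-z\tau},1)$. There is a grading such that, for every $K$, every grade profile $\pi$, and every increasing Borel set $A\subseteq\R^K$,
\[
\Prob(X-\tau\ones\in A\mid\Pi=\pi)\le\Psi\bigl(\Prob(X\in A\mid\Pi=\pi)\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{e:tails}, there are $x_-<x_+<\bar x$ such that $H(x-\tau)\le\kappa H(x)$ for $x\le x_-$, and $1-H(x+\tau)\le\lambda(1-H(x))$ for $x\ge x_+$. Take a bottom grade $(-\infty,x_-]$, a top grade $(x_+,\bar x)$, and middle grades of length at most $\tau$.

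The traits remain independent and atomless conditional on $\Pi=\pi$. By Lemma~\ref{lem:tensor}, it suffices to show that for each grade and each $x\in\R$, the conditional probabilities $p$ of $\{X_k>x\}$ and $p'$ of $\{X_k>x+\tau\}$ satisfy $p'\le\Psi(p)$. This is trivial if $p=1$ or $p'=0$, and in a middle grade one of these always holds. In the top grade, $p<1$ implies $x>x_+$, so
\[
p'\le\lambda p\le1-(1-p)^\lambda .
\]
In the bottom grade, $p'>0$ implies $x+\tau<x_-$, so $1-p\le\kappa(1-p')$ and
\[
p'\le1-(1-p)/\kappa\le p^{1/\kappa}.
\]
The last step in each display is Bernoulli's inequality.
\end{proof}

\subsection{Few Grades Matter}

For $\eta>0$ and $u:\R^K\to[0,1]$, write $u^\eta(x):=\E[u(x+\eta\xi)]$, where $\xi$ is uniform on $[0,1]^K$ and independent of everything else. Lipschitz constants below refer to the supremum norm on $\R^K$. The next lemma is a variant of the theorem of \citet{Austin16}. Conditioning on grades is what allows it to hold under power-law tails. Its second step is the argument of \citet{Friedgut98}.

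\begin{lemma}
\label{lem:junta}
Fix a grading and $\Lambda,\eta,\eps>0$. There is a number $J$ such that, for every $K$ and every $\Lambda$-Lipschitz $u:\R^K\to[0,1]$, some set $S$ of at most $J$ traits satisfies
\[
\E\bigl|\E[u^\eta(X)\mid\Pi]-\E[u^\eta(X)\mid\Pi_S]\bigr|\le\eps .
\]
\end{lemma}

\begin{proof}
Let $Z:=X+\eta\xi$ and $f:=\E[u^\eta(X)\mid\Pi]=\E[u(Z)\mid\Pi]$.

\medskip\noindent
\textsc{Step 1: The total influence on $f$ is bounded.} Each $Z_k$ has density $\tilde h(y)=(H(y)-H(y-\eta))/\eta$, and its distribution function $\tilde H$ satisfies
\[
\tilde H(y)\bigl(1-\tilde H(y)\bigr)\le H(y)\bigl(1-H(y-\eta)\bigr).
\]
The right side is zero for $y\ge\bar x+\eta$. On $(-\infty,\bar x+\eta)$ the density is positive and continuous, so the ratio of the right side to $\tilde h(y)$ is continuous there. By \eqref{e:tails}, that ratio tends to $\eta/(1-e^{-z\eta})$ at the left end and to $\eta/(1-e^{-\alpha\eta})$ at the right end. Hence $\tilde H(1-\tilde H)\le L\tilde h$ for a constant $L$ that depends only on $H$ and $\eta$.

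If $\phi:\R\to\R$ is Lipschitz and $Z_k'$ is an independent copy of $Z_k$, it follows that
\[
\E|\phi(Z_k)-\phi(Z_k')|\le2\int\tilde H(1-\tilde H)\,|\phi'|\,dy\le2L\,\E|\phi'(Z_k)|.
\]
Apply this to $u$ as a function of its $k$th argument. By Jensen's inequality, $I_k(f)\le\E|u(Z)-u(Z^{(k)})|\le2L\,\E|\partial_ku(Z)|$. The function $u$ is differentiable almost everywhere with $\sum_k|\partial_ku|\le\Lambda$, and $Z$ has a density. So
\[
\sum_kI_k(f)\le B:=2L\Lambda .
\]

\noindent
\textsc{Step 2: Approximation.} View $f$ as a function of the independent grades $\Pi_1,\dots,\Pi_K$. Let $f=\sum_Tf_T$ be its orthogonal (Efron--Stein) decomposition over subsets $T$ of traits, so that $\E[f\mid\Pi_S]=\sum_{T\subseteq S}f_T$. Let $P_d$ be the orthogonal projection onto the terms with $|T|\le d$. We use the following hypercontractive inequality \citep[Theorem~10.21]{ODonnell14}: on a product of finite probability spaces in which each outcome of each factor has probability at least $\omega$, every function $g$ satisfies
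\[
\|P_dg\|_4\le M\|P_dg\|_2,\qquad\text{where }M:=\bigl(\sqrt3\,\omega^{-1/4}\bigr)^d .
\]
Here $\omega$ can be chosen to depend only on the grading. By H\"older's inequality, $\|P_dg\|_2^2=\E[g\,P_dg]\le M\|g\|_{4/3}\|P_dg\|_2$, so $\|P_dg\|_2\le M\|g\|_{4/3}$.

Let $g_k:=f-\E[f\mid(\Pi_j)_{j\ne k}]=\sum_{T\ni k}f_T$. Then $|g_k|\le1$ and $\E|g_k|\le I_k(f)$. Therefore
\[
\sum_T|T|\,\|f_T\|_2^2=\sum_k\|g_k\|_2^2\le B
\qquad\text{and}\qquad
\|P_dg_k\|_2^2\le M^2I_k(f)^{3/2}.
\]
For $\iota>0$, let $S:=\{k:I_k(f)>\iota\}$, so that $|S|\le B/\iota$. Then
\[
\bigl\|f-\E[f\mid\Pi_S]\bigr\|_2^2\le\sum_{|T|>d}\|f_T\|_2^2+\sum_{k\notin S}\|P_dg_k\|_2^2\le\frac Bd+M^2B\sqrt\iota .
\]
Choose $d$, and then $\iota$, so that the right side is at most $\eps^2$. Neither choice depends on $K$ or $u$.
\end{proof}

\subsection{Removing the Conditioning}

\begin{proof}[Proof of Proposition~\ref{prop:survival}]
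Express $A_K$ in log coordinates, and add to it all points with some coordinate at least $\bar x$. This yields an increasing Borel set $A\subseteq\R^K$ without changing any of the probabilities involved. Let $\delta_K:=\max_kI_k(\ind_{A_K})$ and $\tau_0:=-\ln t$. Fix $\tau\in(0,\tau_0)$, $\lambda\in(e^{-\alpha\tau},1)$, and $\kappa\in(e^{-z\tau},1)$, and take the grading from Lemma~\ref{lem:grades}. With $\eta:=(\tau_0-\tau)/2$, define
\[
u(x):=\frac1\eta\int_{\tau+\eta}^{\tau_0}\ind_A(x-r\ones)\,dr .
\]
The function $u$ is nondecreasing, takes values in $[0,1]$, and satisfies $u(x+d\ones)\le u(x)+d/\eta$ for $d\ge0$. It is therefore $(1/\eta)$-Lipschitz. Since $u(x)\le u^\eta(x)\le u(x+\eta\ones)$,
\begin{equation}
\label{e:sandwich}
\ind_A(x-\tau_0\ones)\le u^\eta(x)\le\ind_A(x-\tau\ones).
\end{equation}
Let $f:=\E[u^\eta(X)\mid\Pi]$ and $\Phi:=\Psi^{-1}$. The second inequality in \eqref{e:sandwich} and Lemma~\ref{lem:grades} give $\Phi(f)\le\Prob(X\in A\mid\Pi)$.

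Fix $\eps\in(0,1)$. By Lemma~\ref{lem:junta}, there is a set $S$ of at most $J$ traits, with $J$ independent of $K$, such that $g:=\E[f\mid\Pi_S]$ satisfies $\E|f-g|\le\eps$. Because $\Phi$ is increasing and concave with $\Phi(0)=0$,
\[
\Phi(g)\le\Phi(f)+\Phi(|f-g|)\le\Prob(X\in A\mid\Pi)+\Phi(|f-g|).
\]
The left side depends only on $\Pi_S$. Taking expectations conditional on $\Pi_S$ thus gives
\[
\Phi(g)\le\Prob(X\in A\mid\Pi_S)+\E\bigl[\Phi(|f-g|)\mid\Pi_S\bigr].
\]
By \eqref{e:fact1} and Jensen's inequality, $\E|\Prob(X\in A\mid\Pi_S)-p|\le J\delta_K$ and $\E[\Phi(|f-g|)]\le\Phi(\eps)$. Hence
\[
\E\bigl[(\Phi(g)-p)^+\bigr]\le J\delta_K+\Phi(\eps).
\]
For any $\gamma\in(0,1-p)$, the first inequality in \eqref{e:sandwich} and Markov's inequality now give
\[
\Prob(t\theta\in A_K)\le\E[g]\le\Psi(p+\gamma)+\Prob\bigl(\Phi(g)>p+\gamma\bigr)\le\Psi(p+\gamma)+\frac{J\delta_K+\Phi(\eps)}{\gamma}.
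\]
Let $K\to\infty$, then $\eps\to0$, and then $\gamma\to0$. This shows $\limsup_K\Prob(t\theta\in A_K)\le\Psi(p)$. Finally, let $\lambda\downarrow e^{-\alpha\tau}$ and $\kappa\downarrow e^{-z\tau}$, and then $\tau\uparrow\tau_0$. Since $p<1$, the bound converges to $\psi_t(p)$.
\end{proof}

\section{Proofs for Section~\ref{sec:all}}
\label{app:all}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
\emph{Statement \ref{few:thin} implies statement \ref{few:junta}.} Regard $U$, as defined by \eqref{e:U}, as a function of the log traits $x\in\R^K$. It is nondecreasing and takes values in $[0,1]$. The supremum at $x$ can be restricted to actions that cost at most one, so homogeneity gives $U(x)-U(x-d\ones)\le e^{\sigma d}-1$ for $d>0$. Splitting $d$ into $n$ equal steps and letting $n\to\infty$ improves the bound to $\sigma d$. Together with monotonicity, this shows that $U$ is $\sigma$-Lipschitz.

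Fix $\eta\in(0,1)$, and choose $\lambda,\kappa\in(0,1)$ so small that $\Psi(1-\eta)\le\eta$. Because both tails are thin, Lemma~\ref{lem:grades} applies with these values and $\tau=\eta$. For each grade profile $\pi$, let $q(\pi)\in[0,1]$ be a conditional $\eta$-quantile of $U(X)$, so that
\[
\Prob\bigl(U(X)<q(\pi)\mid\Pi=\pi\bigr)\le\eta
\quad\text{and}\quad
\Prob\bigl(U(X)>q(\pi)\mid\Pi=\pi\bigr)\le1-\eta .
\]
If $U(x)>q(\pi)+\sigma\eta$, then $U(x-\eta\ones)>q(\pi)$. Applying Lemma~\ref{lem:grades} to the set $\{U>q(\pi)\}$ therefore gives
\[
\Prob\bigl(U(X)>q(\pi)+\sigma\eta\mid\Pi=\pi\bigr)\le\Psi(1-\eta)\le\eta .
\]
Hence $\E|U(X)-q(\Pi)|\le(2+\sigma)\eta$. Since $|U^\eta-U|\le\sigma\eta$, we also have
\[
\E\bigl|\E[U^\eta(X)\mid\Pi]-q(\Pi)\bigr|\le(2+2\sigma)\eta .
\]
By Lemma~\ref{lem:junta}, $\E[U^\eta(X)\mid\Pi]$ is within $\eta$, in mean absolute difference, of a function of $\Pi_S$, where the size of $S$ is bounded in terms of $F$, $\sigma$, and $\eta$. So $U$ is within $(5+3\sigma)\eta$ of a function of $\theta_S$, and hence within twice that distance of $\E[U\mid\theta_S]$. Taking $\eta$ small proves statement~\ref{few:junta}.

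\medskip\noindent
\emph{Statement \ref{few:junta} implies statement \ref{few:noreturn}.} Let $\varphi_K:=\ind\{\rho_K>r\}-\ind\{\rho_K>r'\}$, which has mean $r'-r$. By \eqref{e:fact2}, $\max_kI_k(\varphi_K)\to0$. Fix $\eps>0$, and take $J$ and $S$ from statement~\ref{few:junta}. Using \eqref{e:fact1},
\[
|\Cov(U_K,\varphi_K)|\le\eps+\bigl|\Cov\bigl(\E[U_K\mid\theta_S],\varphi_K\bigr)\bigr|\le\eps+J\max_kI_k(\varphi_K).
\]
So the covariance tends to zero. Dividing it by $r'-r$ gives statement~\ref{few:noreturn}.

\medskip\noindent
\emph{Statement \ref{few:noreturn} implies statement \ref{few:thin}.} Suppose a tail is not thin. Let $G$ be uniform on $[0,1]$, and take the corresponding extreme-trait quality with the separating equilibria of Appendix~\ref{app:existence}. Their rewards lie in $[0,1]$. By Theorem~\ref{thm:main}, $\E[U_K]$ converges to some $c>0$. But $U_K\le V_K=\rho_K$, so $\E[U_K\mid0<\rho_K\le c/2]\le c/2$. Statement~\ref{few:noreturn} fails.
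\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stakes}]
For $s\ge0$, let $U(s,\theta):=\sup_a[sR(a)-C(a,\theta)]$. As a function of $s$, it is convex with slopes in $[0,1]$, it vanishes at zero, and it has $Q(s,\theta)$ as a subgradient at each $s>0$. Fix an integer $n\ge4$. Because stakes are atomless, there are $0=s_0<s_1<\dots<s_{n-1}$ with $\Prob(s\le s_i)=i/n$. For $1\le i\le n-1$, let
\[
\Delta_i(\theta):=\frac{U(s_i,\theta)-U(s_{i-1},\theta)}{s_i-s_{i-1}}\in[0,1].
\]
If $s\in(s_i,s_{i+1}]$ with $1\le i\le n-3$, convexity gives $\Delta_i(\theta)\le Q(s,\theta)\le\Delta_{i+2}(\theta)$. Set $\Delta(s,\theta):=\Delta_i(\theta)$ for such $s$. Set $\Delta(s,\theta):=0$ for all other $s$, which together have probability $3/n$. Since $\sum_{i=1}^{n-3}(\Delta_{i+2}-\Delta_i)\le2$,
\[
\E|Q(s,\theta)-\Delta(s,\theta)|\le5/n .
\]
For $i\ge1$, the function $U(s_i,\cdot)/s_i$ is the rent \eqref{e:U} under the technology with costs $C/s_i$. Apply statement~\ref{few:junta} of Theorem~\ref{thm:few} to each of these $n-1$ functions, and let $S$ be the union of the resulting sets. With a tolerance that depends only on $n$ and the numbers $s_i$, we obtain $\E|\Delta_i-\E[\Delta_i\mid\theta_S]|\le1/n$ for every $i$. The size of $S$ is bounded independently of $K$, the technology, and the reward schedule. Then $\tilde Q:=\E[\Delta\mid s,\theta_S]$ takes values in $[0,1]$ and satisfies $\E|Q-\tilde Q|\le6/n$. Choosing $n\ge6/\eps$ proves part~\ref{stakes:junta}.

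For part~\ref{stakes:noinfo}, the posterior mean satisfies $\Var(\hat V_K)=\Cov(\hat V_K,V_K)$, and $\E[\hat V_K\mid s,\theta]=Q(s,\theta)$. Using part~\ref{stakes:junta}, the independence of $s$ and $\theta$, and \eqref{e:fact1},
\[
\Var(\hat V_K)=\Cov(Q,V_K)\le\eps+\E\bigl|\E[V_K\mid\theta_S]-\mu\bigr|\le\eps+J\max_kI_k(V_K).
\]
Almost surely $V_K=G^{-1}(\rho_K)$, and $G^{-1}$ is uniformly continuous because the support of $G$ is a bounded interval. Breadth thus implies $\max_kI_k(V_K)\to0$. As $\eps$ was arbitrary, $\Var(\hat V_K)\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Armstrong(1996)]{Armstrong96}
Armstrong, M. (1996). ``Multiproduct Nonlinear Pricing.'' \emph{Econometrica} 64, 51--75.

\bibitem[Armstrong(1999)]{Armstrong99}
Armstrong, M. (1999). ``Price Discrimination by a Many-Product Firm.'' \emph{Review of Economic Studies} 66, 151--168.

\bibitem[Austin(2016)]{Austin16}
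Austin, T. (2016). ``On the Failure of Concentration for the $\ell_\infty$-Ball.'' \emph{Israel Journal of Mathematics} 211, 221--238.

\bibitem[Bakos and Brynjolfsson(1999)]{BB99}
Bakos, Y., and E. Brynjolfsson (1999). ``Bundling Information Goods: Pricing, Profits, and Efficiency.'' \emph{Management Science} 45, 1613--1630.

\bibitem[Barthe and Huou(2014)]{BH14}
Barthe, F., and B. Huou (2014). ``Perimeters, Uniform Enlargement and High Dimensions.'' arXiv:1411.3564.

\bibitem[Bernheim and Bodoh-Creed(2023)]{BBC23}
Bernheim, B. D., and A. L. Bodoh-Creed (2023). ``Pervasive Signaling.'' \emph{Theoretical Economics} 18, 163--196.

\bibitem[Birnbaum, Esary, and Marshall(1966)]{BEM66}
Birnbaum, Z. W., J. D. Esary, and A. W. Marshall (1966). ``A Stochastic Characterization of Wear-Out for Components and Systems.'' \emph{Annals of Mathematical Statistics} 37, 816--825.

\bibitem[Bobkov(1997)]{Bobkov97}
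Bobkov, S. G. (1997). ``Isoperimetric Problem for Uniform Enlargement.'' \emph{Studia Mathematica} 123, 81--95.

\bibitem[Engers(1987)]{Engers87}
Engers, M. (1987). ``Signalling with Many Signals.'' \emph{Econometrica} 55, 663--674.

\bibitem[Frankel and Kartik(2019)]{FK19}
Frankel, A., and N. Kartik (2019). ``Muddled Information.'' \emph{Journal of Political Economy} 127, 1739--1776.

\bibitem[Frankel and Kartik(2026)]{FK26}
Frankel, A., and N. Kartik (2026). ``How Wasteful is Signaling?'' arXiv:2601.14454.

\bibitem[Friedgut(1998)]{Friedgut98}
Friedgut, E. (1998). ``Boolean Functions with Low Average Sensitivity Depend on Few Coordinates.'' \emph{Combinatorica} 18, 27--35.

\bibitem[Hoppe, Moldovanu, and Sela(2009)]{HMS09}
Hoppe, H. C., B. Moldovanu, and A. Sela (2009). ``The Theory of Assortative Matching Based on Costly Signals.'' \emph{Review of Economic Studies} 76, 253--281.

\bibitem[Kahn, Kalai, and Linial(1988)]{KKL88}
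Kahn, J., G. Kalai, and N. Linial (1988). ``The Influence of Variables on Boolean Functions.'' \emph{Proceedings of the 29th Annual Symposium on Foundations of Computer Science}, 68--80.

\bibitem[Keller, Mossel, and Sen(2012)]{KMS12}
Keller, N., E. Mossel, and A. Sen (2012). ``Geometric Influences.'' \emph{Annals of Probability} 40, 1135--1166.

\bibitem[O'Donnell(2014)]{ODonnell14}
O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Quinzii and Rochet(1985)]{QR85}
Quinzii, M., and J.-C. Rochet (1985). ``Multidimensional Signalling.'' \emph{Journal of Mathematical Economics} 14, 261--284.

\bibitem[Spence(1973)]{Spence73}
Spence, M. (1973). ``Job Market Signaling.'' \emph{Quarterly Journal of Economics} 87, 355--374.

\end{thebibliography}

\end{document}
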